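\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\LL}{\mathrm L}
\newcommand{\id}{\mathrm I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\fD}{\mathfrak D}
\newcommand{\bv}{\mathbf v}
\newcommand{\eps}{\varepsilon}
\newcommand{\sv}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\let\Re\relax
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
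\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp lower bounds for deterministic black-box dynamic iteration of linear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic methods that compute the state of coupled linear time-invariant port-Hamiltonian systems from separate simulations of the subsystems. In these simulations, distributed forcing is limited to the span of earlier states and finitely many further directions. Let each subsystem have at most $m$ ports, and let the interface waves of the solution have at most unit energy. Suppose a method communicates $K$ times and simulates each subsystem for at most $W$ times the time horizon. If $\mu=K(W+1)/m<1$, its worst-case error in the supremum norm is at least $(1-\mu)^7K^{-1/2}$. For $W\ge K$, an averaged Peaceman--Rachford iteration has error at most $K^{-1/2}$. The threshold $KW\approx m$ is asymptotically sharp: if $K\ge3$ and $(K-2)(W-3)\ge m$, the error can be made arbitrarily small.
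\end{abstract}

\section{Introduction}\label{sec:intro}

Dynamic iteration, or waveform relaxation, solves a coupled evolution problem by simulating its parts separately and exchanging interface signals between the simulations. It is attractive when each part has its own solver and that solver has to be treated as a black box. For passive parts, convergence follows from an energy estimate that telescopes over the iterations. This argument is familiar from nonoverlapping Schwarz methods, see, e.g., \cite{Lions,GHN}.

For port-Hamiltonian systems, a dynamic iteration based on the Peaceman--Rachford splitting of Lions and Mercier \cite{LM} was developed in \cite{BGJR}. Farkas, Jacob, Reis and Schmitz \cite{FJRS} extended it to infinite dimensions. Their convergence theorem assumes only that the subsystems are impedance passive system nodes and that the coupled problem has a solution with square integrable port signals. It gives no rate. For a related time-discrete scheme, a bound on the state error in terms of the number of iterations is listed as unavailable in \cite{WTNT}.

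Here we ask how much \emph{any} deterministic black-box method can achieve under the hypotheses of \cite{FJRS}. Averaging $K$ iterates, a standard device for splitting methods \cite{DY}, gives an error $K^{-1/2}$ after normalization. Our main result is a matching lower bound, including the constant, when the number $m$ of ports is large. It covers Krylov and quasi-Newton acceleration, varying transmission operators, and time windows with restarts. We also find where it ends. For a method with $K$ rounds of communication and simulated time $W$, in units of the time horizon, a lower bound of order $K^{-1/2}$ holds while $K(W+1)/m$ stays below a constant less than one. Once $KW$ slightly exceeds $m$, arbitrary accuracy is possible. With $W=K$, as in \cite{FJRS}, the transition occurs at $K=\sqrt m+O(1)$.

The closest lower bounds that we know concern operator equations and fixed-point problems. Nemirovsky \cite{Nem} builds the operator while the method runs. Park and Ryu \cite{PR} use this technique and a shift operator to find the exact optimal residual for nonexpansive maps; see \cite{JSY} for a recent treatment of Anderson acceleration. We borrow both the technique and the shift. These results do not apply directly, because here the unknown operator is causal and time-invariant, and one waveform carries much more information than one vector. For instance, a subsystem that multiplies its input by an unknown matrix is identified by a single simulation that excites the ports one after another. Our methods of arbitrary accuracy exploit this. They are short-window variants of impulse based substructuring \cite{Rixen}.

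To obtain a lower bound nevertheless, we hide each probing signal in a lossless filter. The total delay of this filter, summed over all $m$ channels, is at most the duration of the signal. The solution is then routed through channels whose delay is at most about the average $W/m$. After $K$ crossings of the interface it has been delayed by about $KW/m$ horizons. If this is less than one, it arrives in time in a part of the state space that the method has never seen. The choice of a little-probed channel resembles the lower bound for quantum search in \cite{BBBV}.

Section~\ref{sec:main} defines the class of methods and states the results. Section~\ref{sec:back} provides background on system nodes and lossless filters. The two estimates on delays are proved in Section~\ref{sec:delay} and the main theorems in Section~\ref{sec:proof}. Section~\ref{sec:ex} contains two examples.

\section{Description of the methods and main results}\label{sec:main}

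All Hilbert spaces are complex and separable, and inner products are linear in the first argument. We fix $T>0$ and $\lambda>0$. The norm of $\LL^2(0,t)$ is written $\|\cdot\|_{2,t}$. We put $\|\cdot\|_2=\|\cdot\|_{2,T}$ and write $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$.

We consider $n$ coupled systems
\begin{equation}\label{eq:sys}
\begin{bmatrix}\dot x_i\\y_i\end{bmatrix}=S_i\begin{bmatrix}x_i\\u_i\end{bmatrix},\quad x_i(0)=x_{i0}\quad(i=1,\dots,n),\qquad y=N_cu,
\end{equation}
with state spaces $X_i$ and port spaces $U_i$. Symbols without an index refer to the product spaces $X$ and $U$. The coupling $N_c\in\mathcal L(U)$ satisfies $\Re\langle N_cu,u\rangle\le0$. This is the setting of \cite{FJRS} without external ports. Omitting them only strengthens a lower bound.

\begin{assumption}[on the nodes]\label{ass:node}
Each $S_i=\sv{A_i\&B_i}{C_i\&D_i}$ is a linear operator in $X_i\times U_i$ such that:
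\begin{enumerate}[(i)]
\item $\Re\langle h,x\rangle\le\Re\langle u,y\rangle$ whenever $\sv hy=S_i\sv xu$;
\item $S_i$ and $A_i\&B_i$ are closed on $\dom S_i$;
\item every $u\in U_i$ is the second component of an element of $\dom S_i$;
\item the operator $x\mapsto A_i\&B_i\sv x0$ has a resolvent point with positive real part.
\end{enumerate}
\end{assumption}

We call $S_i$ \emph{lossless} if equality holds in (i). The \emph{incoming} and \emph{outgoing waves} are
\begin{equation}\label{eq:waves}
a=\frac{u+\lambda y}{\sqrt{2\lambda}},\qquad b=\frac{u-\lambda y}{\sqrt{2\lambda}}.
\end{equation}
They satisfy $\|a\|^2-\|b\|^2=2\Re\langle u,y\rangle$. The coupling condition becomes $a=\cN b$, where $\cN=(\id+\lambda N_c)(\id-\lambda N_c)^{-1}$ is a contraction.

\begin{assumption}[on the solution]\label{ass:sol}
Problem \eqref{eq:sys} has a solution $(x,u,y)$ on $[0,T]$, in the sense of Section~\ref{sec:back}, with $\|a\|_2\le1$.
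\end{assumption}

Apart from the normalization, these are Assumptions 2.1 and 2.3 of \cite{FJRS}. The state $x$ is unique, see \eqref{eq:key} below. For $m\in\N\cup\{\infty\}$, let $\mathcal P_m$ be the class of problems, with any $n$, that satisfy both assumptions and have $\dim U_i\le m$ for all $i$.

\begin{definition}[Black-box method]\label{def:method}
A \emph{request} to subsystem $i$ consists of a length $\theta\in(0,T]$, an initial state $\xi\in X_i$, a forcing $\phi\in\LL^2(0,\theta;X_i)$, a signal $z\in\LL^2(0,\theta;U_i)$, and a bounded operator $\Lambda$ on $\LL^2(0,\theta;U_i)$ with $\Lambda+\Lambda^*$ uniformly positive. The \emph{answer} is the unique trajectory $(x_i,u_i,y_i)$ on $[0,\theta]$ with
\begin{equation}\label{eq:solve}
\begin{bmatrix}\dot x_i-\phi\\y_i\end{bmatrix}=S_i\begin{bmatrix}x_i\\u_i\end{bmatrix},\qquad x_i(0)=\xi,\qquad u_i+\Lambda y_i=z.
\end{equation}

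A \emph{$(K,W)$-method} is a deterministic rule that is given the spaces, $N_c$ and $x_0$, and proceeds in at most $K$ rounds. In each round it issues finitely many requests, which may depend in any way on the answers of earlier rounds. Finally it returns a bounded measurable function $\tilde x\colon[0,T]\to X$. Whatever the answers are, it obeys two restrictions:
\begin{enumerate}[(i)]
\item The lengths of all requests to any one subsystem add up to at most $WT$.
\item Each forcing takes its values in $Y+Y'$. Here $Y$ is the closed span of all values of the states returned by that subsystem in earlier rounds, and $Y'$ is a finite-dimensional space that may depend on the request.
\end{enumerate}
\end{definition}

Requests start at time zero because the systems are time-invariant. A \emph{sweep} is a round with one request per subsystem in which $\theta=T$, $\xi=x_{i0}$, $\phi=0$ and $\Lambda=\lambda\id$. It maps an incoming wave $\tilde a\in\LL^2(0,T;U)$ to a state $x[\tilde a]$ and an outgoing wave $b[\tilde a]$.

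We study the optimal worst-case errors
\[
\cE(K,W,m)=\inf\,\sup_{\mathcal P_m}\|\tilde x-x\|_\infty,\qquad
\cE_2(K,W,m)=\inf\,\sup_{\mathcal P_m}T^{-1/2}\|\tilde x-x\|_2,
\]
where $K\in\N$, $0<W<\infty$, and the infima run over all $(K,W)$-methods. Clearly $\cE_2\le\cE$. Our main results are as follows.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $m\in\N$ and $\mu:=K(W+1)/m<1$.
\begin{enumerate}[a)]
\item We have $\cE(K,W,m)\ge(1-\mu)^7K^{-1/2}$.
\item For every $\eps>0$ there is $\mu_\eps>0$, depending only on $\eps$, such that $\mu\le\mu_\eps$ implies $\cE_2(K,W,m)\ge(1-\eps)K^{-1/2}$.
\end{enumerate}
Both bounds already hold for problems with two lossless subsystems and $N_c=\lambda^{-1}\left[\begin{smallmatrix}0&-\id\\\id&0\end{smallmatrix}\right]$.
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}\leavevmode
\begin{enumerate}[a)]
\item Let $a^0=0$ and $a^{k+1}=\cN b[a^k]$. For every problem in $\mathcal P_\infty$,
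\[
\Big\|\frac1K\sum_{k=0}^{K-1}x[a^k]-x\Big\|_\infty\le K^{-1/2}.
\]
Thus $\cE(K,W,m)\le K^{-1/2}$ whenever $W\ge K$.
\item If $K\ge3$ and $(K-2)(W-3)\ge m$, then $\cE(K,W,m)=0$.
\item For $m\in\N$ and $\eps>0$ there is a method that consists of at most $2\lceil\sqrt m\,\rceil+1$ sweeps and satisfies $\|\tilde x-x\|_\infty\le\eps$ on $\mathcal P_m$.
\end{enumerate}
\end{theorem}

Letting $m\to\infty$, or setting $W=K$, gives the following.

\begin{corollary}
If $W\ge K$, then $\cE(K,W,\infty)=\cE_2(K,W,\infty)=K^{-1/2}$. For finite $m$, the error $\cE(K,K,m)$ is positive if $K\le\sqrt m-1$ and zero if $K\ge\sqrt m+3$.
\end{corollary}

The iteration in Theorem~\ref{thm:upper}\,a) is the Peaceman--Rachford method on the ports. The scheme of \cite[Eq.~(6)]{FJRS} also iterates on the state. In wave variables it starts from a pair $(w^0,a^0)\in\LL^2(0,T;X\times U)$. Step $k$ computes the state $x^k$ and the outgoing wave $b^k$ for the initial state $x_0$, the incoming wave $a^k$ and the forcing $(w^k-x^k)/\lambda$. It then sets
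\begin{equation}\label{eq:FJRS}
w^{k+1}=2x^k-w^k,\qquad a^{k+1}=\cN b^k.
\end{equation}
After multiplication by $e^{t/\lambda}$, step $k$ is one request per subsystem, with forcing $e^{t/\lambda}w^k/\lambda$. Hence $K$ steps form a $(K,K)$-method if $w^0$ takes values in a finite-dimensional space.

\begin{proposition}\label{prop:FJRS}
For a problem in $\mathcal P_\infty$ put $d^2=\|a^0-a\|_2^2+\frac1{2\lambda}\|w^0-x\|_2^2$. The iterates \eqref{eq:FJRS} satisfy
\[
\Big\|\frac1K\sum_{k=0}^{K-1}x^k-x\Big\|_\infty\le\frac d{\sqrt K}.
\]
Conversely, let $d$ be formed with $w^0=0$ and $a^0=0$, and let $m\in\N$ and $\mu<1$ be as in Theorem~\ref{thm:lower}. For every $(K,W)$-method there is a problem in $\mathcal P_m$ with $d>0$ and
\[
\|\tilde x-x\|_\infty\ge\frac{(1-\mu)^7\,d}{\sqrt{K+T/(2\lambda)}}.
\]
\end{proposition}

The averaging cannot be dropped, even for $m=1$; see Section~\ref{sec:last}.

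\begin{remark}
The theorems count rounds and simulated time, and all other computation is free. The method in Theorem~\ref{thm:upper}\,c) uses signals of very different sizes and is not meant for floating point arithmetic. The subsystems in Theorem~\ref{thm:lower} depend on the method. We make no claim about randomized methods or about a particular partial differential equation.
\end{remark}

\section{Background on system nodes and filters}\label{sec:back}

Let $S$ satisfy Assumption~\ref{ass:node}. A \emph{trajectory} with forcing $\phi$ is a limit of classical solutions of $\sv{\dot x-\phi}y=S\sv xu$, where the states converge uniformly and $u$, $y$, $\phi$ converge in $\LL^2$. A solution of \eqref{eq:sys} consists of unforced trajectories that satisfy the initial and coupling conditions.

The next statement expresses that $S$ is well-posed and passive in wave variables. See \cite[Thm.~5.2]{St02}, and \cite[Lem.~3.9 and Thm.~4.8]{FJRS} for the inclusion of a forcing.

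\begin{proposition}\label{prop:wp}
For every initial state $\xi$, forcing $\phi\in\LL^2(0,\theta;X)$ and incoming wave $a\in\LL^2(0,\theta;U)$ there is exactly one trajectory. It satisfies
\begin{equation}\label{eq:diss}
\|x(t)\|^2+\|b\|_{2,t}^2\le\|\xi\|^2+\|a\|_{2,t}^2+2\Re\int_0^t\langle\phi,x\rangle,\qquad0\le t\le\theta.
\end{equation}
\end{proposition}

\begin{remark}\label{rem:traj}
\begin{enumerate}[(i)]
\item A triple with $x$ continuous and $u,y\in\LL^2$ is a trajectory if and only if the integrated equation
\[
S\int_0^t\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}x(t)-x(0)-\int_0^t\phi\\\int_0^ty\end{bmatrix}
\]
holds for all $t$. Necessity follows from closedness. For sufficiency, subtract the trajectory with the same $\xi,\phi,a$. The primitive of the difference is a classical solution with zero data, and so it vanishes. In particular, trajectories can be restricted, shifted and concatenated.
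\item The side condition in \eqref{eq:solve} reads
\[
a=(\Lambda+\lambda)^{-1}(\Lambda-\lambda)b+\sqrt{2\lambda}\,(\Lambda+\lambda)^{-1}z,
\]
and $\|(\Lambda+\lambda)^{-1}(\Lambda-\lambda)\|<1$. It therefore has a unique solution whenever $b$ is a nonexpansive function of $a$. By \eqref{eq:diss}, every request has a unique answer.
\end{enumerate}
\end{remark}

We build subsystems from operator colligations in the sense of Liv\v sic and Brodski\u\i\ \cite{Brod}, which involve bounded operators only. We shall use the following fact. If $E$ is bounded and injective with $E+E^*\ge0$, then $-E^{-1}$ generates a contraction semigroup. Indeed, $\ker E^*=\ker E$, so $\ran E$ is dense. Moreover $-E^{-1}$ is dissipative and $\id+E^{-1}=(\id+E)E^{-1}$ is onto, so the Lumer--Phillips theorem applies.

\begin{definition}[Filter]
A \emph{filter} on $\C^m$ is a triple $\Phi=(\cX,E,B)$ of a Hilbert space $\cX$, an injective $E\in\mathcal L(\cX)$ and $B\in\mathcal L(\C^m,\cX)$ with $E+E^*=BB^*$. Its \emph{delay matrix} is $Q=B^*B$. Its trajectories $(x,a,c)$, with continuous state $x$, input $a\in\LL^2$ and output $c\in\LL^2$, are the solutions of the integrated form of
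\begin{equation}\label{eq:filter}
x=Ba-Eh,\qquad c=a-B^*h,
\end{equation}
where $h=\dot x-\phi$. The filter \emph{acts on} a subspace $Z\subset\C^m$ if $B$ vanishes on $Z^\perp$.
\end{definition}

If $\Phi$ acts on $Z$, then a $Z^\perp$-valued signal added to the input is added to the output and does not affect the state. The algebraic relations \eqref{eq:filter} imply
\begin{equation}\label{eq:power}
2\Re\langle h,x\rangle=\|a\|^2-\|c\|^2.
\end{equation}

\begin{lemma}\label{lem:filterwp}
A filter has exactly one trajectory for each initial state $\xi$ and all $\phi,a\in\LL^2$. For fixed $\xi$ and $\phi$, the map $a\mapsto c$ is nonexpansive.
\end{lemma}

\begin{proof}
Let first $\xi\in\ran E$, and let $\phi,a$ be smooth with compact support in $(0,\theta)$. The problem $\dot\psi=-E^{-1}\psi+\phi-B\dot a$, $\psi(0)=\xi$, has a classical solution, and $x=Ba+\psi$ solves \eqref{eq:filter}. By \eqref{eq:power}, such solutions satisfy \eqref{eq:diss} with $c$ in place of $b$. Density gives existence and the estimate for general data. For zero data, the primitive of $x$ is a classical solution of $\dot\psi=-E^{-1}\psi$, $\psi(0)=0$. This gives uniqueness.
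\end{proof}

We need three constructions. Orthogonal projections are denoted by $P_Z$.

\emph{Delay lines.} Let $Z\subset\C^m$, $\theta>0$ and $\cX=\LL^2(0,\theta;Z)$. Let $(Jh)(\zeta)=\int_0^\zeta h$, and let $\mathbf1a$ be the constant function $P_Za$. Then $J+J^*=\mathbf1\mathbf1^*$, so $(\cX,J,\mathbf1)$ is a filter acting on $Z$, with $Q=\theta P_Z$. The relations \eqref{eq:filter} say that $h=-\partial_\zeta x$, $x|_{\zeta=0}=P_Za$ and $c=P_{Z^\perp}a+x|_{\zeta=\theta}$. We call this filter the delay line of length $\theta$ on $Z$.

\emph{Idle filters.} The filter $(\cX,\mathrm i\,\id,0)$ has $Q=0$ and $c=a$.

\emph{Cascades.} Feeding the output of $(\cX',E',B')$ into $(\cX'',E'',B'')$ gives the filter
\[
\cX=\cX'\oplus\cX'',\qquad E=\begin{bmatrix}E'&0\\B''B'^*&E''\end{bmatrix},\qquad B=\begin{bmatrix}B'\\B''\end{bmatrix},
\]
with $Q=Q'+Q''$. If a cascade begins with a delay line on all of $\C^m$, then
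\begin{equation}\label{eq:proper}
Ba=Eh\quad\Longrightarrow\quad a=0\text{ and }h=0.
\end{equation}
Indeed, the first component reads $a=\int_0^\zeta h_1$ for all $\zeta$. Hence $a=0$, and then $Eh=0$.

\begin{lemma}\label{lem:node}
Let a filter satisfy \eqref{eq:proper} and let $D$ be a unitary matrix. For $(x,a,h,c)$ satisfying \eqref{eq:filter}, put $b=Dc$ and define $u,y$ by \eqref{eq:waves}. Then $S\colon\sv xu\mapsto\sv hy$ satisfies Assumption~\ref{ass:node} and is lossless. Its trajectories correspond to those of the filter.
\end{lemma}

\begin{proof}
By \eqref{eq:proper}, $x$ determines $a$ and $h$, so $S$ is well defined. Its graph is given by bounded linear equations and is thus closed. The operator $B$ is injective on a finite-dimensional space, and $Ba=x+Eh$. Hence $a$ and $y$ depend continuously on $(x,h)$, so $A\&B$ is closed as well. Property (i) holds with equality by \eqref{eq:power}.

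Next let $g\in\cX$ and impose $x-h=g$. Then $x=(\id+E)^{-1}(Ba+Eg)$, and $c$ is an affine function of $a$. For $g=0$ and $a\ne0$ we have $\|a\|^2-\|c\|^2=2\|x\|^2>0$. So the linear part of $a\mapsto c$ has norm less than one, and $a\mapsto u=\sqrt{\lambda/2}\,(a+Dc)$ is bijective. This proves (iii). Taking $u=0$ and using dissipativity, we see that $1$ is a resolvent point as required in (iv). The last assertion follows from Remark~\ref{rem:traj}\,(i).
\end{proof}

\section{Two estimates on delays}\label{sec:delay}

A signal of duration $\theta$ can be hidden by delaying all channels by $\theta$, at the price $\tr Q=m\theta$. The first lemma removes the factor $m$. It is a form of the classical relation between trace and exponential type for Volterra operators with a cyclic vector, cf.\ \cite{Brod}. We give a direct proof.

\begin{lemma}[Absorber]\label{lem:abs}
Let $Z\subset\C^m$ be a subspace and $q\in\LL^2(0,\theta;Z)$. There is a filter acting on $Z$, with $\tr Q\le\theta$, whose output for the input $q$, zero initial state and zero forcing vanishes on $[0,\theta]$.
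\end{lemma}

\begin{proof}
\emph{Step 1: Construction.} Extend $q$ by zero to negative times. For $0\le t\le\theta$ define $q_t\in\LL^2(0,\theta;Z)$ by $q_t(\zeta)=q(t-\zeta)$, and let $\cK$ be the closed span of these functions. Let $J,\mathbf1$ belong to the delay line of length $\theta$ on $Z$. Then
\begin{equation}\label{eq:inv}
J^*q_t=\int_0^tq_s\,ds,\qquad\mathbf1^*q_t=\int_0^tq.
\end{equation}
So $\cK$ is invariant under $J^*$. Put $E=P_\cK J|_\cK$ and $B=P_\cK\mathbf1$. Then $E+E^*=BB^*$. Since $E^*=J^*|_\cK$ is injective, so is $E$. Thus $(\cK,E,B)$ is a filter acting on $Z$. By \eqref{eq:inv},
\[
\int_0^tq_s\,ds=(BB^*-E)q_t=B\int_0^tq-Eq_t,\qquad0=\int_0^tq-B^*q_t.
\]
This is the integrated form of \eqref{eq:filter} with $x(t)=q_t$, $a=q$ and $c=0$.

It remains to bound $\tr Q=\sum_\nu\|P_\cK\mathbf1e_\nu\|^2$, where $(e_\nu)$ is an orthonormal basis of $Z$.

\emph{Step 2: Step functions.} Let $q$ take the values $c_1,\dots,c_N$ on consecutive intervals of length $\Delta=\theta/N$. Identify $\LL^2(0,\theta;Z)$ with $Z^N\otimes\LL^2(0,\Delta)$. Put $\mathbf q_j=(c_j,\dots,c_1,0,\dots,0)\in Z^N$ and $\mathbf q_0=0$. For $0\le j<N$ and $0\le s\le\Delta$,
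\[
q_{j\Delta+s}=\mathbf q_{j+1}\otimes1_{(0,s)}+\mathbf q_j\otimes1_{(s,\Delta)}.
\]
Hence $\cK\subset Y\otimes\LL^2(0,\Delta)$, where $Y=\spn\{\mathbf q_1,\dots,\mathbf q_N\}$. The nilpotent left shift $L$ on $Z^N$ satisfies $L\mathbf q_j=\mathbf q_{j-1}$. So $Y$ is invariant under $L$, and $\tr(P_YL^r)=0$ for $r\ge1$. The $N\times N$ block matrix with all blocks equal to $\id_Z$ is $\id+\sum_{r\ge1}(L^r+L^{*r})$. Therefore
\[
\tr Q\le\Delta\tr\Big(P_Y\Big(\id+\sum_{r\ge1}(L^r+L^{*r})\Big)\Big)=\Delta\dim Y\le\theta.
\]

\emph{Step 3: General signals.} Let step functions $q^{(N)}$ as in Step 2 converge to $q$ in $\LL^2$, and let $\cK_N$ be their spaces. Every finite linear combination $p$ of the $q_t$ is a limit of elements $p_N\in\cK_N$. For every $g\in\LL^2(0,\theta;Z)$ it follows that
\[
|\langle g,p\rangle|=\lim|\langle P_{\cK_N}g,p_N\rangle|\le\|p\|\liminf\|P_{\cK_N}g\|.
\]
Thus $\|P_\cK g\|\le\liminf\|P_{\cK_N}g\|$. Take $g=\mathbf1e_\nu$, square, and sum over $\nu$.
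\end{proof}

The second lemma concerns a signal that is sent through a filter $K$ times, each time on a new channel.

\begin{lemma}[Transmission]\label{lem:chain}
Let $(\cX,E,B)$ be a filter satisfying \eqref{eq:proper}. Let $\bv_1,\dots,\bv_K$ be orthonormal vectors such that the $\beta_j=B\bv_j$ are pairwise orthogonal and $\sum_j\|\beta_j\|^2\le\kappa$, where $\kappa>0$. Let $f\in\mathrm C^2[0,T]$ with $f(0)=0$. Then there are continuous functions $\alpha_1=f,\alpha_2,\dots,\alpha_{K+1}$ and an unforced trajectory $(\chi,a,c)$ on $[0,T]$ such that
\begin{equation}\label{eq:chain}
\chi(0)=0,\qquad a=\sum_{j=1}^K\alpha_j\bv_j,\qquad\langle c,\bv_j\rangle=\alpha_{j+1}\quad(1\le j\le K),
\end{equation}
and
\begin{equation}\label{eq:close}
\|\alpha_j-f\|_\infty\le2\kappa\big(|f'(0)|+\|f''\|_{\LL^1}\big)\qquad(1\le j\le K+1).
\end{equation}
If $f(t)=t$, then in addition
\begin{equation}\label{eq:arrive}
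|\alpha_{K+1}(t)|\ge t\,\frac{t-\kappa}{t+\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: The closed loop.} Put $\beta=\sum_j\beta_j$. By orthogonality, $\beta$ and all its partial sums have norm at most $\sqrt\kappa$. Define
\[
\tilde Eh=Eh+\sum_{1\le l<j\le K}\langle h,\beta_l\rangle\beta_j.
\]
The sum lies in $\ran B$, so $\tilde E$ is injective by \eqref{eq:proper}. Bessel's inequality for $B^*h$ gives
\begin{equation}\label{eq:accr}
2\Re\langle\tilde Eh,h\rangle=\|B^*h\|^2-\sum_j|\langle h,\beta_j\rangle|^2+|\langle h,\beta\rangle|^2\ge|\langle h,\beta\rangle|^2.
\end{equation}
Hence $-\tilde E^{-1}$ generates a contraction semigroup $\mathbb T$. Set
\[
\chi(t)=f(t)\beta-\int_0^tf'(t-s)\,\mathbb T(s)\beta\,ds.
\]
Since $f'\in\mathrm C^1$, the function $\psi=\chi-f\beta$ is the classical solution of $\dot\psi=-\tilde E^{-1}\psi-f'\beta$, $\psi(0)=0$. This means that $\chi=f\beta-\tilde E\dot\chi$. Now put
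\[
\alpha_j=f-\langle\dot\chi,\beta_1+\dots+\beta_{j-1}\rangle,\qquad a=\sum_{j=1}^K\alpha_j\bv_j,\qquad c=a-B^*\dot\chi.
\]
Then $Ba-E\dot\chi=f\beta-\tilde E\dot\chi=\chi$, and \eqref{eq:chain} holds. Moreover,
\[
\dot\chi(t)=f'(0)(\id-\mathbb T(t))\beta+\int_0^tf''(t-s)(\id-\mathbb T(s))\beta\,ds,
\]
which yields \eqref{eq:close}.

\emph{Step 2: The ramp.} Let $\psi_0\in\ran\tilde E$ and $\psi(t)=\mathbb T(t)\psi_0$. Then $\psi=-\tilde E\dot\psi$, so \eqref{eq:accr} gives $\frac d{dt}\|\psi\|^2\le-|\langle\dot\psi,\beta\rangle|^2$. Integration and the Cauchy--Schwarz inequality show that
\[
\|\mathbb T(t)\psi_0\|^2+t^{-1}|\langle\psi_0-\mathbb T(t)\psi_0,\beta\rangle|^2\le\|\psi_0\|^2\qquad(t>0).
\]
By density this holds for $\psi_0=\beta$. For $f(t)=t$ we have $\dot\chi(t)=\beta-\mathbb T(t)\beta$. With $\omega=\langle\dot\chi(t),\beta\rangle$, the inequality becomes
\[
\|\dot\chi(t)\|^2+|\omega|^2/t\le2\Re\omega.
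\]
As $\|\dot\chi(t)\|^2\ge|\omega|^2/\kappa$, we obtain $|\omega|\le2\kappa t/(t+\kappa)$. Since $\alpha_{K+1}(t)=t-\omega$, this proves \eqref{eq:arrive}.
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a $(K,W)$-method and a function $f\in\mathrm C^2[0,T]$ with $f(0)=0$. The function is specified in Steps 6 and 7 and does not depend on the method. We construct two problems that give the method the same answers.

\emph{Step 1: The data.} Let $U_1=U_2=\C^m$ and
\[
X_1=\LL^2(0,T)\oplus\ell^2,\quad X_2=\ell^2,\qquad x_{10}=(f(T-\cdot),0),\quad x_{20}=0.
\]
For the stated $N_c$, the coupling condition is $a_1=-b_2$, $a_2=b_1$. The summand $\LL^2(0,T)$ is the state space of a scalar delay line of length $T$, which we call the \emph{source}. Started from $f(T-\cdot)$ without forcing, it emits $f$ on $[0,T]$.

For each subsystem we maintain a filter $\Phi_i$ on $\C^m$, with delay matrix $Q_i$. Its state space $\cX_i$ is identified with a closed subspace of $\ell^2$ of infinite codimension. Initially $\Phi_i$ is the delay line on $\C^m$ of length
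\[
\tau_0=\frac{(W+1)T}m-\frac{WT}{m-K},
\]
which is positive because $\mu<1$. To \emph{append} a filter means to place it at the end of the cascade $\Phi_i$. Its state space is identified with a closed subspace of $\ell^2\ominus\cX_i$ in such a way that the codimension remains infinite.

In round $k$ we shall choose a unit vector $v_k\in\C^m$. It is the channel on which the solution crosses the interface for the $k$th time. The receiving subsystem is $r(k)=2$ for odd $k$ and $r(k)=1$ for even $k$. Put
\[
V_i^k=\spn\{v_j:1\le j<k,\ r(j)=i\}.
\]
The vectors $v_j$ with the same $r(j)$ will be orthonormal.

\emph{Step 2: Answering a request.} Consider a request $(\theta,\xi,\phi,z,\Lambda)$ to subsystem $i$ in round $k$. The $\ell^2$-components of all states returned so far lie in $\cX_i$. By Definition~\ref{def:method}\,(ii), we can append a finite-dimensional idle filter so that the $\ell^2$-components of $\xi$ and of the values of $\phi$ lie in $\cX_i$ as well.

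Let $c$ be the output of $\Phi_i$ for this initial state and forcing and for an input $a$. If $i=1$, let $\sigma$ be the output of the source for zero input and the remaining components of $\xi$ and $\phi$. Define
\begin{equation}\label{eq:answer}
b=\begin{cases}\displaystyle\sigma v_1+\sum_{1\le j<k,\ r(j)=1}\langle c,v_j\rangle v_{j+1}&\text{if }i=1,\\[3ex]
\displaystyle-\sum_{1\le j<k,\ r(j)=2}\langle c,v_j\rangle v_{j+1}&\text{if }i=2.\end{cases}
\end{equation}
The map $a\mapsto b$ is nonexpansive by Lemma~\ref{lem:filterwp}. By Remark~\ref{rem:traj}\,(ii), exactly one $a$ satisfies the side condition of the request. Fix this $a$.

Now append the absorber of Lemma~\ref{lem:abs} for $Z=(V_i^k)^\perp$ and $q=P_Zc$. Return the signals $u,y$ that correspond to $a,b$. The returned state consists of the state of the previous cascade, the state $q_t$ of the absorber and, if $i=1$, the state of the source.

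\emph{Step 3: The order within a round.} In round $k$ we first answer the requests to subsystem $i=r(k)$, one after another. For this $i$, formula \eqref{eq:answer} involves only $v_1,\dots,v_{k-1}$.

Next we choose $v_k$. The matrix $Q_i-\tau_0\id$ is positive semidefinite. By Lemma~\ref{lem:abs} and Definition~\ref{def:method}\,(i), its trace is at most $WT$. Since $\dim V_i^k\le(k-1)/2$, the space $(V_i^k+Q_iV_i^k)^\perp$ has dimension greater than $m-K$. Averaging over an orthonormal basis of this space, we find a unit vector with
\begin{equation}\label{eq:choice}
v_k\perp V_i^k+Q_iV_i^k,\qquad\langle Q_iv_k,v_k\rangle\le\tau_0+\frac{WT}{m-K}=\frac{\mu T}K.
\end{equation}
Finally we answer the requests to the other subsystem, for which $v_k$ is now available. This order is legitimate because all requests of a round are issued before any of them is answered.

Every filter appended to $\Phi_{r(k)}$ after the choice of $v_k$ acts on the orthogonal complement of $V_{r(k)}^{k+1}$. So the restriction of $Q_{r(k)}$ to $V_{r(k)}^{k+1}$ never changes again, and \eqref{eq:choice} holds for the final delay matrices.

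\emph{Step 4: The two problems.} After round $K$ we place behind $\Phi_i$ the delay line of length $T$ on $(V_i^K)^\perp\ne\{0\}$, which we call the \emph{sink}. Choose a unitary map $\iota_i$ from its state space onto $\ell^2\ominus\cX_i$. In the problem $P^+$ we identify these spaces by $\iota_i$, and in the problem $P^-$ by $-\iota_i$.

In subsystem 1 we place the source behind the sink, acting on $\C v_0$ for some unit vector $v_0\perp V_1^K$. Finally, we choose unitary matrices $D_1,D_2$ with
\[
D_1v_j=v_{j+1}\quad(0\le j<K,\ j\text{ even}),\qquad D_2v_j=-v_{j+1}\quad(1\le j<K,\ j\text{ odd}).
\]
They exist because the families on both sides are orthonormal. Lemma~\ref{lem:node} turns the two cascades into lossless nodes $S_1,S_2$.

We claim that every answer from Step 2 is correct for both problems. Consider a request to subsystem $i$ in round $k$, and feed the chosen $a$ into the final cascade. The members in front of the absorber of this request produce $c$. The absorber turns $c$ into $P_{V_i^k}c$. All later members of $\Phi_i$, and the sink, have zero initial state and zero forcing, and they act on $(V_i^k)^\perp$. They therefore stay at rest and pass this signal on unchanged. If $i=1$, the source adds $\sigma v_0$. Applying $D_i$ gives \eqref{eq:answer}. So the answer satisfies \eqref{eq:solve}, and the claim follows from uniqueness.

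By induction over the rounds, the method issues the same requests for $P^+$ and $P^-$ and returns the same $\tilde x$.

\emph{Step 5: The solutions.} The direct sum $\Phi_1\oplus\Phi_2$, without sinks and source, is a filter on $\C^m\oplus\C^m$ that satisfies \eqref{eq:proper}. Let $\bv_j$ be the vector $v_j$ placed in the summand $r(j)$, for $1\le j\le K$. By \eqref{eq:choice}, Lemma~\ref{lem:chain} applies with $\kappa=\mu T$. Let $(\chi,a,c)$ be the resulting trajectory.

Feed $c=(c_1,c_2)$ into the sinks. They start at rest and have length $T$, so on $[0,T]$ they emit $P_{V_i^K}c_i$. The source adds $fv_0$. By \eqref{eq:chain} and the choice of $D_1,D_2$,
\[
(-b_2,b_1)=f\bv_1+\sum_{j=1}^{K-1}\alpha_{j+1}\bv_{j+1}=a.
\]
We have thus found solutions of $P^+$ and $P^-$. Their states $x^\pm$ differ only in the sign of the sink components. The sink of subsystem $r(K)$ acts on a space that contains $v_K$, so it stores the signal $\alpha_{K+1}$. Consequently,
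\begin{equation}\label{eq:two}
\|a\|_2^2=\sum_{j=1}^K\|\alpha_j\|_2^2,\qquad\tfrac12\|x^+(t)-x^-(t)\|\ge\|\alpha_{K+1}\|_{2,t}.
\end{equation}
In any norm, the error for one of the two problems is at least half the distance between $x^+$ and $x^-$.

\emph{Step 6: Proof of a).} Take $f(t)=f_0t$ with
\[
f_0^{-1}=\sqrt{KT^3/3}\,\big(1+2\sqrt3\,\mu\big).
\]
By \eqref{eq:close}, $\|\alpha_j\|_2\le f_0(\sqrt{T^3/3}+2\mu T^{3/2})=K^{-1/2}$. Hence $\|a\|_2\le1$ and $P^\pm\in\mathcal P_m$.

We use \eqref{eq:arrive}, scaled by $f_0$, and substitute $t=T(\mu+(1-\mu)s)$ with $0<s\le1$. Then $t-\kappa=T(1-\mu)s$, and $t\ge Ts$ gives $t/(t+\kappa)\ge(1+\mu/s)^{-1}$. Therefore
\[
\|\alpha_{K+1}\|_2^2\ge f_0^2T^3(1-\mu)^3\int_0^1\frac{s^2\,ds}{(1+\mu/s)^2}\ge\frac{f_0^2T^3(1-\mu)^3}{3(1+\frac32\mu)^2}.
\]
The last step is Jensen's inequality for the measure $3s^2\,ds$, under which $1/s$ has mean $3/2$. By \eqref{eq:two}, the error at time $T$ for one of the two problems is at least
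\[
\frac{(1-\mu)^{3/2}}{(1+\frac32\mu)(1+2\sqrt3\,\mu)}\,K^{-1/2}\ge(1-\mu)^7K^{-1/2}.
\]
Here we used $(1+p\mu)^{-1}\ge(1-\mu)^p$ for $p>0$, and $3+2\sqrt3<7$.

\emph{Step 7: Proof of b).} Choose $\eta\in(0,1)$ with $(1-\eta)^{3/2}/(1+\eta)\ge1-\eps$. Let $\psi$ be a smooth function with support in $(0,\eta)$ and unit $\LL^2$-norm. Put
\[
\mu_\eps=\frac\eta{2\|\psi''\|_{\LL^1}},\qquad f(t)=\frac{\psi(t/T)}{(1+\eta)\sqrt{KT}}.
\]
If $\mu\le\mu_\eps$, then \eqref{eq:close} gives $\|\alpha_j-f\|_2\le\eta\|f\|_2$. Hence $\|a\|_2\le1$, and $\|\alpha_{K+1}\|_{2,t}\ge(1-\eta)\|f\|_2$ for $t\ge\eta T$. By \eqref{eq:two},
\[
\tfrac12T^{-1/2}\|x^+-x^-\|_2\ge(1-\eta)^{3/2}\|f\|_2\ge(1-\eps)K^{-1/2}.\qedhere
\]
\end{proof}

\begin{remark}
The proof uses the side condition in \eqref{eq:solve} only through its unique solvability. Because of the initial delay $\tau_0$, the linear part of $a\mapsto b$ is nilpotent, both in Step 2 and for the final nodes. The lower bounds therefore persist if a request may also prescribe $u_i$ or $y_i$, as in Jacobi, Gauss--Seidel or Dirichlet--Neumann iterations.
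\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $b[\tilde a]=b[0]+\fD\tilde a$. By Proposition~\ref{prop:wp} and Remark~\ref{rem:traj}\,(i), $\fD=\operatorname{diag}(\fD_i)$ is a causal contraction on $\LL^2(0,T;U)$. It commutes with right shifts, and hence with convolution by scalar functions. Put
\[
F(\tilde a)=\cN b[\tilde a]=g+\Theta\tilde a,\qquad g=\cN b[0],\quad\Theta=\cN\fD.
\]
The solution satisfies $F(a)=a$ and $x[a]=x$. In particular $\|g\|_2\le2$. Applying \eqref{eq:diss} to a difference of trajectories gives
\begin{equation}\label{eq:key}
\|x[\tilde a](t)-x(t)\|^2\le\|\tilde a-a\|_{2,t}^2-\|F(\tilde a)-a\|_{2,t}^2.
\end{equation}

\emph{Step 1: Proof of a).} Summing \eqref{eq:key} over $\tilde a=a^0,\dots,a^{K-1}$ gives $\sum_{k<K}\|x[a^k](t)-x(t)\|^2\le1$ for every $t$. The claim follows from convexity of the squared norm.

\emph{Step 2: Damping.} Let $0<\rho<1$, $p_\rho=(\id-\rho\Theta)^{-1}g$ and $a_\rho=\rho p_\rho$. Then $F(a_\rho)=p_\rho$, and \eqref{eq:key} yields
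\begin{equation}\label{eq:damp}
\|x[a_\rho](t)-x(t)\|^2\le(1-\rho)\big(2\|p_\rho\|_{2,t}\|a\|_{2,t}-\|p_\rho\|_{2,t}^2\big)\le1-\rho.
\end{equation}

\emph{Step 3: Smoothing.} Let $0<\delta\le(1-\rho)/2$. The first round is a sweep with zero incoming wave, and it provides $b[0]$ and $g$. After this round, choose $\gamma=\Delta^{-1}1_{(0,\Delta)}$ with $\Delta\le T$ so small that the contraction $\Gamma p=\gamma*p$ satisfies $\|\Gamma g-g\|_2\le\delta$. Put $G=\rho\Theta\Gamma$.

Divide $[0,T]$ into windows $I_1,\dots,I_N$ of length $\tau=T/N$. With respect to them, $G$ is block lower triangular, and all its diagonal blocks equal one operator $G_0$ on $\LL^2(0,\tau;U)$. Suppose that we know an operator $\tilde G_0$ with $\|\tilde G_0-G_0\|\le\delta$. Let $\tilde G$ be $G$ with the diagonal blocks replaced by $\tilde G_0$, and set
\[
p=(\id-\tilde G)^{-1}g,\qquad\tilde a=\rho\Gamma p.
\]
Then $\|p\|_2\le4/(1-\rho)$ and
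\[
(\id-\rho\Gamma\Theta)(\tilde a-a_\rho)=\rho(\id-\rho\Theta)^{-1}(\Gamma g-g)+\rho\Gamma(\tilde G-G)p.
\]
Hence $\|\tilde a-a_\rho\|_2\le5\delta(1-\rho)^{-2}$. By \eqref{eq:diss} and \eqref{eq:damp},
\[
\|x[\tilde a]-x\|_\infty\le\sqrt{1-\rho}+5\delta(1-\rho)^{-2}.
\]
This is at most $\eps$ for a choice of $\rho$ and $\delta$ that depends only on $\eps$. It remains to count the requests needed to find $\tilde G_0$ and $x[\tilde a]$.

\emph{Step 4: Marching.} Put $p^j=p\,1_{(0,j\tau)}$. Forward substitution gives
\[
p|_{I_{j+1}}=(\id-\tilde G_0)^{-1}\big(F(\rho\Gamma p^j)|_{I_{j+1}}\big),\qquad0\le j<N.
\]
For $j=0$ the right-hand side is known from the first round. Also, $\rho\Gamma p^j=\tilde a$ on $[0,j\tau]$. So $N$ sweeps with the incoming waves $\rho\Gamma p^1,\dots,\rho\Gamma p^N$ produce $x[\tilde a]$.

It is enough to carry out the $j$th of these on $I_j\cup I_{j+1}$, or on $I_N$ if $j=N$. It then starts from $x[\tilde a]((j-1)\tau)$, which is $x_0$ or is known from the preceding round, and it yields $x[\tilde a]$ on $I_j$. In this form the $N$ rounds have total length at most $2T$ per subsystem.

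\emph{Step 5: Proof of b).} Let $(e_{i\nu})_\nu$ be an orthonormal basis of $U_i$, and put $k_{i\nu}=\fD_i(\gamma e_{i\nu})|_{(0,\tau)}$. For a function $q\in\LL^2(0,\tau;U)$ with coordinates $q_{i\nu}$ we have
\begin{equation}\label{eq:kernel}
G_0q=\rho\,\cN\Big(\sum_\nu k_{i\nu}*q_{i\nu}\Big)_{i=1}^n.
\end{equation}
One round with at most $m$ requests of length $\tau$ per subsystem gives all $k_{i\nu}$, so we can take $\tilde G_0=G_0$. Altogether we use $N+2$ rounds and a total length of at most $(3+m/N)T$ per subsystem. Take $N=K-2$.

\emph{Step 6: Proof of c).} Let $L>1$. In one sweep, give subsystem $i$ the incoming wave
\[
\sum_{j=1}^NL^j\,\gamma\big(\cdot-(j-1)\tau\big)\,e_{i\nu_j},
\]
where $\nu_1,\dots,\nu_N$ are indices not used before; terms are omitted when none remain. Subtract $b_i[0]$ from the outgoing wave, restrict to $I_j$, and divide by $L^j$. The $j$th term contributes a shifted copy of $k_{i\nu_j}$. Later terms contribute nothing, by causality. Earlier terms contribute at most $\|\gamma\|_2/(L-1)$ in $\LL^2$.

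Thus $\lceil m/N\rceil$ sweeps give all $k_{i\nu}$ up to this error. We insert the approximations in \eqref{eq:kernel} to define $\tilde G_0$. By Young's inequality,
\[
\|\tilde G_0-G_0\|\le\sqrt{m\tau}\,\|\gamma\|_2/(L-1),
\]
which is at most $\delta$ for large $L$. The total number of sweeps is $1+\lceil m/N\rceil+N$. Take $N=\lceil\sqrt m\,\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:FJRS}]
We use the energy estimate of \cite{FJRS} on $[0,t]$. Let $\phi^k=(w^k-x^k)/\lambda$. Then $w^k=x^k+\lambda\phi^k$ and $w^{k+1}=x^k-\lambda\phi^k$, so that
\[
2\Re\langle\phi^k,x^k-x\rangle=\tfrac1{2\lambda}\big(\|w^k-x\|^2-\|w^{k+1}-x\|^2\big).
\]
Put $d_k(t)^2=\|a^k-a\|_{2,t}^2+\frac1{2\lambda}\|w^k-x\|_{2,t}^2$. Inequality \eqref{eq:diss} gives
\begin{equation}\label{eq:tele}
\|x^k(t)-x(t)\|^2\le d_k(t)^2-d_{k+1}(t)^2.
\end{equation}
Summation and convexity prove the first claim.

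The problems in Step 6 of the proof of Theorem~\ref{thm:lower} satisfy $\|x(t)\|\le\|x_0\|=\|f\|_2\le K^{-1/2}$. For them $0<d^2\le1+T/(2\lambda K)$, which gives the second claim.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Two transport equations and the last iterate}\label{sec:last}

Let both subsystems be scalar delay lines of length $\tau\le T$,
\[
\partial_tx_i+\partial_\zeta x_i=0,\qquad x_i(t,0)=a_i(t),\qquad b_i(t)=x_i(t,\tau),
\]
coupled by $a_1=-b_2$ and $a_2=b_1$. For $x_0=0$ the solution is zero. Start \eqref{eq:FJRS} from $w^0=0$ and $a^0=(\tau^{-1/2}1_{(0,\tau)},0)$, so that $d=1$.

Step $k$ solves $\partial_tx^k+\partial_\zeta x^k=(w^k-x^k)/\lambda$. We claim that, for times in $[0,T]$,
\begin{itemize}
\item $w^k(t,\zeta)=0$ if $t-\zeta>k\tau$,
\item $a^k(t)=0$ if $t>(k+1)\tau$,
\item $\|a^k(t)\|=\tau^{-1/2}e^{-k\tau/\lambda}$ if $k\tau<t<(k+1)\tau$.
\end{itemize}
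This is true for $k=0$. If it holds for $k$, then integration along characteristics gives $x^k(t,\zeta)=e^{-\zeta/\lambda}a^k(t-\zeta)$ for $t-\zeta>k\tau$, and \eqref{eq:FJRS} gives the claim for $k+1$. At the time $t=(k+1)\tau$ we obtain
\[
\|x^k-x\|_\infty\ge e^{-(k+1)\tau/\lambda}\qquad\text{if }(k+1)\tau\le T.
\]
Now let $\tau\to0$. Together with \eqref{eq:tele}, this shows that for every $k$ the best constant in $\|x^k-x\|_\infty\le C_kd$ is $C_k=1$, already for scalar ports. So the iterates of \cite{FJRS} have no worst-case rate in the supremum norm, whereas their averages do.

The example also shows that $\sum_k\|x^k-x\|_\infty^2$ is not bounded by a fixed multiple of $d^2$. The norms in the last display of the proof of \cite[Thm.~2.4]{FJRS} must therefore be read as norms over $[0,t]$, as in \eqref{eq:tele}. The example does not contradict uniform convergence for a fixed problem.

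\subsection{Probing all ports in one simulation}

Let $e_1,\dots,e_m$ be the standard basis of $\C^m$, and let $q(t)=e_\nu$ on the $\nu$th of $m$ equal subintervals of $[0,T]$. For a memoryless subsystem $b=Da$, the response to $q$ reveals the whole matrix $D$. This is why an unknown shift matrix alone cannot prove Theorem~\ref{thm:lower}.

To hide $q$ by separate delay lines, channel $\nu$ needs the delay $T(m-\nu+1)/m$. The average delay then exceeds $T/2$, so two passages through an average channel exhaust the time interval. The filter of Lemma~\ref{lem:abs} mixes the channels and hides the same signal with average delay at most $T/m$. Theorem~\ref{thm:upper}\,b) shows that the resulting threshold $KW\approx m$ cannot be improved by any constant factor as $K,W\to\infty$.

\end{document}
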